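# A short proof of the Nyström guarantee for divide-and-conquer ridge leverage scores

Claude

*Autonomous unpublished manuscript*

**Abstract**

Cherfaoui, Kadri and Ralaivola showed that ridge leverage scores computed on disjoint blocks of the data select landmarks whose Nyström approximation has spectral error at most $\lambda$ with high probability. Their argument rests on a sampling theorem of Musco and Musco, and through it on the intrinsic-dimension matrix Bernstein inequality. We give a self-contained proof, with the same constants, that uses no matrix concentration. We show that the expectation of one scalar potential decays exponentially in the oversampling factor, and apply Markov's inequality. We also make explicit two mild conditions on the parameters, without which the published statement is false.

Ridge leverage scores, Nyström approximation, potential function.

## 1 Introduction

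The Nyström method [1] replaces the Gram matrix $K$ of $n$ data points by a low-rank matrix $\hat K$ built from a few landmarks. Ridge leverage scores [2] give a good distribution for drawing these landmarks, but evaluating them exactly takes cubic time. The divide-and-conquer (DAC) method of Cherfaoui, Kadri and Ralaivola [3] evaluates them within small blocks instead. Its main guarantee [3, Theorem 3] is that $K-\lambda I\preceq\hat K\preceq K$ with high probability, together with a bound on the number of landmarks.

The proof in [3] compares the block scores with the true ones through two Schur complement computations and a matrix Kantorovich inequality. It then invokes [4, Theorem 3], which contains most of the difficulty. That theorem is proved by reweighting the sample, bounding a matrix variance, and applying the intrinsic-dimension matrix Bernstein inequality, whose proof in [5] uses Lieb's concavity theorem. The later analysis of ridge leverage score sampling in [6] also uses matrix Bernstein.

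Since $\hat K$ depends only on the span of the landmarks, concentration of a reweighted sample is more than one needs. We follow the span directly. The only spectral facts required are the spectral theorem and the monotonicity of eigenvalues in the order $\preceq$.

The closest earlier arguments concern a different, adaptive algorithm, randomly pivoted Cholesky. Epperly [7] proved a spectral error bound for it, which Fang, Mou, Shi, Xu and Zhang [8] extended to integral operators. They use a one-step inequality for the trace of a convex function of the residual; see [8, Lemma 3.3], which refers to [7, Lemma 4.2] for matrices. In [8] it is applied to a spectral cutoff and combined with a bound on the residual trace and with moment estimates. Our Lemma 3 is a version of that inequality, proved here directly, and the idea of a cutoff potential belongs to that line of work. Our contribution is to apply it to $K(K+\lambda I)^{-1}$, where it controls non-adaptive leverage score sampling through one linear differential inequality. Neither a residual trace bound nor higher moments are needed.

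Section 2 fixes the notation. Section 3 recalls the DAC scores and gives the whole proof. Section 4 gives two examples concerning the range of the parameters.

## 2 Nyström method and ridge leverage score sampling

### 2.1 Nyström approximation

We identify the data points with their indices $N=\{1,\dots,n\}$. The Gram matrix $K$ is positive semidefinite. For $J\subseteq N$, let $K_{N,J}$ consist of the columns indexed by $J$, and let $K_J$ be the corresponding principal submatrix. The approximation with landmarks $J$ is
$$\hat K(J):=K_{N,J}K_J^{+}K_{N,J}^\top,\qquad \hat K(\emptyset):=0 .$$

Let $C$ have columns $K^{1/2}e_j$, $j\in J$. Then $K_{N,J}=K^{1/2}C$ and $K_J=C^\top C$, which gives the standard identity
$$K-\hat K(J)=K^{1/2}QK^{1/2},\tag{1}$$
where $Q=I-C(C^\top C)^+C^\top$ is the orthogonal projection onto $\{K^{1/2}e_j:j\in J\}^\perp$. In particular, $0\preceq\hat K(J)\preceq K$ for every $J$.

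### 2.2 Sampling with overestimated scores

Fix $\lambda>0$. The ridge leverage scores are
$$l_i:=M_{ii},\qquad\text{where}\quad M:=K(K+\lambda I)^{-1}=I-\lambda(K+\lambda I)^{-1}.$$
The following sampling rule is the one used in [3, 4]. Logarithms are natural.

> **Algorithm 1.** The input is $\gamma\in(0,1]$ and numbers $\hat l_i\ge l_i$, with sum $\hat d:=\sum_i\hat l_i$.
>
> 1. Put each $i$ in $E$ independently with probability $p_i:=\min\{1,\,16\,\hat l_i\log(\hat d/\gamma)\}$.
> 2. Return $\hat K:=\hat K(E)$.

The rule presupposes $\gamma\le\hat d$, so that the $p_i$ are probabilities.

## 3 The DAC algorithm and its guarantee

> **Algorithm 2** (DAC scores [3]).
>
> 1. Partition $N$ into blocks $S_1,\dots,S_r$.
> 2. For each block $S$ and each $i\in S$, return $\hat l_i:=[K_S(K_S+\lambda I)^{-1}]_{ii}$, with rows and columns indexed by $S$.

Let $\sigma_{\min}$ and $\sigma_{\max}$ be the extreme eigenvalues of $K$, and put
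$$m:=\frac{\sigma_{\max}+\lambda}{\sigma_{\min}+\lambda},\qquad t:=\sum_{i=1}^n l_i+n\Big(1-\frac1m\Big).$$

We first compare the scores one at a time, which recovers Corollaries 1 and 2 of [3]. The lower bound is the familiar fact that removing data increases leverage scores [4, 9].

**Lemma 1.** *The DAC scores satisfy $l_i\le\hat l_i\le l_i+1-1/m$ for every $i$. Hence $\operatorname{tr}M\le\hat d\le t$.*

*Proof.* Let $A=K+\lambda I$. Completing the square gives
$$1-l_i=\lambda(A^{-1})_{ii}=\lambda\max_{z\in\mathbb R^n}\,(2z_i-z^\top Az).$$
The same formula gives $1-\hat l_i$ when $z$ is restricted to vectors supported on the block of $i$. So $l_i\le\hat l_i$. The choice $z=e_i/A_{ii}$ shows that $1-\hat l_i\ge\lambda/A_{ii}$, and therefore
$$\hat l_i-l_i\le\lambda(A^{-1})_{ii}-\frac{\lambda}{A_{ii}}\le\frac{\lambda}{\sigma_{\min}+\lambda}-\frac{\lambda}{\sigma_{\max}+\lambda}=\frac{\lambda}{\sigma_{\min}+\lambda}\Big(1-\frac1m\Big)\le1-\frac1m.\qquad\square$$

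We now define the potential. The vectors $v_i:=M^{1/2}e_i$ satisfy
$$\|v_i\|^2=l_i\le\hat l_i,\qquad \sum_i v_iv_i^\top=M.\tag{2}$$
For a symmetric matrix $X$, let $X_+$ be obtained by setting its negative eigenvalues to zero. For $J\subseteq N$, let $P_J$ be the orthogonal projection onto $\{v_j:j\in J\}^\perp$, and set
$$\Psi(J):=\operatorname{tr}\big[P_J(4M-I)P_J\big]_+ .$$
Thus $\Psi(J)$ measures by how much $M$ exceeds $1/4$ on the subspace that the landmarks miss. The eigenvalues of $M$ lie in $[0,1]$, where $(4x-1)_+\le3x$, so
$$\Psi(\emptyset)\le3\operatorname{tr}M\le3\hat d.\tag{3}$$

A small potential certifies a good approximation, by the same change of variables and projection argument as in [4].

**Lemma 2.** *If $\Psi(J)\le1$, then $K-\lambda I\preceq\hat K(J)$.*

*Proof.* Take $f$ in the range of the projection $Q$ of (1), and let $z=(K+\lambda I)^{1/2}f$. For $j\in J$ we have $v_j^\top z=e_j^\top K^{1/2}f=0$, so $P_Jz=z$. Every eigenvalue of $P_J(4M-I)P_J$ is at most $\Psi(J)\le 1$, so $z^\top(4M-I)z\le\|z\|^2$.

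Since $z^\top Mz=f^\top Kf$ and $\|z\|^2=f^\top Kf+\lambda\|f\|^2$, this says that $f^\top Kf\le\lambda\|f\|^2$. By (1), $\|K-\hat K(J)\|=\|K^{1/2}Q\|^2\le\lambda$. $\square$

The main step is that adding a landmark lowers the potential, on average, in proportion to its current value.

**Lemma 3.** *The potential $\Psi$ is nonincreasing under inclusion, and for every $J\subseteq N$,*
$$\sum_{i=1}^n\hat l_i\,\big(\Psi(J)-\Psi(J\cup\{i\})\big)\ \ge\ \tfrac14\Psi(J).$$

*Proof.* Let $X=P_J(4M-I)P_J$ and $B=X_+$, so that $\Psi(J)=\operatorname{tr}B$. Fix $i$ and write $P=P_{J\cup\{i\}}$. Since $PP_J=P$ and $X\preceq B$,
$$P(4M-I)P=PXP\preceq PBP .$$
The right side is positive semidefinite, so monotonicity of eigenvalues gives $\Psi(J\cup\{i\})\le\operatorname{tr}(PBP)$. That is,
$$\Psi(J)-\Psi(J\cup\{i\})\ge\operatorname{tr}\big(B(I-P)\big)\ge0.\tag{4}$$

The vector $v_i$ lies in the range of the projection $I-P$ and has squared norm at most $\hat l_i$, so $\hat l_i(I-P)\succeq v_iv_i^\top$. Multiply (4) by $\hat l_i$ and sum over $i$. By (2), the sum in the lemma is at least $\operatorname{tr}(BM)$.

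Finally, the range of $B$ lies in that of $P_J$, so $B=P_JBP_J$ and
$$4\operatorname{tr}(BM)-\operatorname{tr}B=\operatorname{tr}(BX)=\operatorname{tr}(B^2)\ge0.\qquad\square$$

We now differentiate with respect to the oversampling factor, as in the Margulis–Russo formula [10].

**Lemma 4.** *For $c\ge0$, let $E_c$ contain each $i$ independently with probability $q_i=\min\{1,c\,\hat l_i\}$. Then $\mathbb E\,\Psi(E_c)\le3\hat d\,e^{-c/4}$.*

*Proof.* The expectation
$$F(c):=\mathbb E\,\Psi(E_c)=\sum_{J\subseteq N}\Psi(J)\prod_{i\in J}q_i\prod_{i\notin J}(1-q_i)$$
is continuous and piecewise polynomial in $c$. It is affine in each $q_i$, with slope $\mathbb E[\Psi(E_c\cup\{i\})-\Psi(E_c\setminus\{i\})]$. So, for all but finitely many $c$,
$$
\begin{aligned}
F'(c)&=\sum_{i:\ c\hat l_i<1}\hat l_i\,\mathbb E\big[\Psi(E_c\cup\{i\})-\Psi(E_c\setminus\{i\})\big]\\
&\le\sum_{i=1}^n\hat l_i\,\mathbb E\big[\Psi(E_c\cup\{i\})-\Psi(E_c)\big]\ \le\ -\tfrac14F(c).
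\end{aligned}
$$
The first inequality uses $\Psi(E_c\setminus\{i\})\ge\Psi(E_c)$; the added terms vanish because $c\hat l_i\ge1$ forces $i\in E_c$. The second is Lemma 3. Thus $e^{c/4}F(c)$ is nonincreasing, and $F(0)\le3\hat d$ by (3). $\square$

We can now prove Theorem 3 of [3]. Condition (6) below is not printed there, but Section 4 shows that neither half of it can be dropped. It holds for every $\gamma\in(0,1]$ as soon as $\hat d\ge2$.

**Theorem 5.** *Let $E$ and $\hat K$ be produced by Algorithm 1 with the scores of Algorithm 2, for any partition. Then $\hat K\preceq K$, and*
$$\mathbb P\big(K-\lambda I\not\preceq\hat K\big)\le3\gamma\Big(\frac{\gamma}{\hat d}\Big)^{3},\qquad \mathbb P\Big(|E|>32\,t\log\frac t\gamma\Big)\le\Big(\frac\gamma t\Big)^{6t}.\tag{5}$$
*If moreover*
$$t\ge\tfrac12\qquad\text{and}\qquad\gamma\le\max\{\tfrac14,\ \tfrac12\hat d\},\tag{6}$$
*then, with probability at least $1-\gamma$, both*
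$$K-\lambda I\preceq\hat K\preceq K\qquad\text{and}\qquad|E|\le32\,t\log(t/\gamma).$$

*Proof.* Identity (1) gives $\hat K\preceq K$. Lemma 2, Markov's inequality and Lemma 4 with $c=16\log(\hat d/\gamma)$ give
$$\mathbb P\big(K-\lambda I\not\preceq\hat K\big)\le\mathbb P\big(\Psi(E)>1\big)\le3\hat d\,(\gamma/\hat d)^4,$$
which is the first bound in (5).

For the second, let $u=t\log(t/\gamma)$. Since $\gamma\le\hat d\le t$, we have $\sum_ip_i\le16u$, so $\mathbb E\,2^{|E|}=\prod_i(1+p_i)\le e^{16u}$. Markov's inequality and $32\log2>22$ give
$$\mathbb P(|E|>32u)\le2^{-32u}e^{16u}\le e^{-6u}=(\gamma/t)^{6t}.$$

Now assume (6). Then $6t\ge3$ and $\gamma/t\le\min\{1/2,\,2\gamma\}$, so the size bound fails with probability at most $(\gamma/t)^3\le\gamma/2$. If $\hat d\ge2\gamma$, the matrix inequality fails with probability at most $3\gamma/8$. Otherwise (6) forces $\operatorname{tr}M\le\hat d<2\gamma\le1/2$, so $K\preceq\lambda I$ and the matrix inequality cannot fail. In both cases the total failure probability is less than $\gamma$. $\square$

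## 4 Examples

Two examples show that the statement in [3] needs a restriction such as (6). Both have $n=1$, so that $m=1$ and $t=\hat d=l_1=K/(K+\lambda)$.

*The condition on $\gamma$.* Take $K=3\lambda$ and $\gamma=3/4$. Then $t=3/4$ and $p_1=0$. Hence $\hat K=0$, and $K-\lambda I\preceq\hat K$ fails with probability one.

*The condition on $t$.* Take $K=\lambda/99$ and $\gamma=1/(100e)$. Then $t=1/100$, $p_1=0.16$ and $32\,t\log(t/\gamma)=0.32$. The size bound fails whenever the point is selected, which has probability $0.16>\gamma$.

Condition (6) loses nothing relative to the earlier argument. The theorem of [4] invoked in [3] is stated for $\gamma<1/8$, and its proof enlarges the scores, if necessary, so that they sum to at least one. Any instance with $\gamma<1/8$ and $\hat d\ge1$ satisfies (6).

One can also remove the condition by a small change to the sampling rule. The proof of Theorem 5 uses $\hat d$ and $t$ only through $\sum_i\hat l_i\le\hat d\le t$ and $\gamma\le\hat d$. So if $\hat d$ is replaced by $\max\{\hat d,2\}$ in Algorithm 1, and $t$ by $\max\{t,2\}$, the guarantee holds for all data and all $\gamma\in(0,1]$.

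## 5 Conclusion

The DAC guarantee follows from a pointwise comparison of scores, a one-step trace inequality and a scalar differential inequality. Lemmas 2–4 use nothing about the scores except $\hat l_i\ge l_i$, so they apply to any method that overestimates ridge leverage scores. They also show that the oversampling factor $4\log(3\hat d/\gamma)$ already gives spectral error at most $\lambda$ with probability at least $1-\gamma$. The argument concerns only the span of the landmarks, and does not give the two-sided estimate for reweighted samples that the recursive algorithm of [4] uses.
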